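\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lr}{\mathcal L_\rho}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Weighted Laplacian Flow: A Short Proof of Global Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Gan, Wang and Shi that weighted
Laplacian flow (WLF) is globally well posed for Lipschitz data on a smooth
bounded domain. A change of time and of unknown turns WLF into a pure transport
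equation on the unit time interval, which we solve by one application of the
contraction principle. The logarithmic bound for the Hessian of the potential
is derived from the classical Schauder estimate and the maximum principle: one
resolvent step halves the H\"older seminorm of the source and changes the
Hessian by a bounded amount. The proof uses no BMO or $W^{2,p}$ theory, no
Green's function, and no continuation argument. It also gives stability
uniformly in time, exponential decay of the Lipschitz seminorm, and convergence
of the flow map to a diffeomorphism.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A deterministic sampler moves particles along a velocity field chosen so that
their density $q_t$ approaches a target $\rho$. Because the field depends on
$q_t$, the evolution is nonlinear. Before discussing its convergence, one must
show that it exists for all time and stays regular enough to move particles.

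Gan, Wang and Shi~\cite{GWS} proposed such a sampler, weighted Laplacian flow
(WLF). Its velocity is $\nabla\phi$, where $\phi$ solves the Neumann problem for
\[
    \Lr\phi:=\frac1\rho\nabla\cdot(\rho\nabla\phi)=-(\omega-\bar\omega),
    \qquad \omega=\log\frac{\rho}{q_t},
\]
and $\bar\omega$ is the $\rho$-weighted mean of $\omega$. With this choice
$\omega$ relaxes linearly along trajectories, so exponential convergence takes
only a few lines once a global solution is available. The analytic core of the
theory is therefore the well-posedness theorem \cite[Theorem~3.1]{GWS}.

The proof in \cite{GWS} constructs a local H\"older solution by Schauder's
fixed-point theorem, after checking continuity and compactness of a map defined
through a nonlocal differential equation. It derives a logarithmic bound for
$D^2\phi$ from global BMO regularity for elliptic boundary problems. It then
continues the solution step by step, recovers Lipschitz regularity, and proves
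uniqueness by a separate energy estimate. We know of no other proof. The later
theorem of Cai, Gan, Miao and Shi~\cite{CGMS} concerns WLF with added Langevin
diffusion and relies on parabolic smoothing, which is absent here.

Our proof rests on two observations. The first is that, in the time variable
$s=1-e^{-t}$, the system is equivalent to
\begin{equation}
\label{eq:active-scalar}
    \partial_s\theta+\nabla\psi\cdot\nabla\theta=0,
    \qquad
    -\Lr\psi=\theta-\bar\theta .
\end{equation}
The reaction term has disappeared, and it is enough to solve the equation for
$0\le s\le1$. The second is that the logarithmic bound already follows from the
ordinary Schauder estimate. Suppose that $|f|\le1$ and that $f$ has
$C^{0,1/2}$ seminorm at most $H$. For $\tau$ a large fixed multiple of $H^{-4}$,
the function
\[
    g=(1-\tau\Lr)^{-1}f
\]
satisfies $|g|\le1$ and has seminorm at most $H/2$, while the Hessians of the
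potentials of $f$ and $g$ differ by $O(1)$. After $O(\log H)$ such steps the
seminorm is at most one.

Several ingredients have a history. Bertozzi, Garnett, Laurent and
Verdera~\cite{BGLV} use a similar change of time to turn the aggregation patch
problem into a transport equation, and Cantero~\cite{Cantero} treats
unweighted whole-space equations like \eqref{eq:active-scalar} in H\"older
classes. Logarithmic control of the velocity is the classical route to global
regularity for the planar Euler equation \cite{Wolibner,Kato,BKM}, and
Kato~\cite{Kato} already ran a fixed-point argument on an arbitrary time
interval. Bounding a strong norm while contracting in a weak one is standard
\cite{Majda}, as are exponentially weighted metrics \cite{Bielecki} and the use
of resolvents to split a function in interpolation theory \cite{Lunardi}. The
characteristic formula \eqref{eq:characteristic} and the energy computation in
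Lemma~\ref{lem:energy} are adapted from \cite{GWS}. We have not seen the halving
proof of the logarithmic bound elsewhere.

This paper makes three contributions.
\begin{itemize}
    \item We prove the logarithmic elliptic bound, up to the boundary, from the
    Schauder estimate, the maximum principle and interpolation of H\"older
    norms.

    \item We obtain the global solution as the fixed point of a single
    contraction. The same energy inequality gives existence, uniqueness and
    stability. The argument has three short lemmas and assumes no result of
    \cite{GWS}.

    \item We strengthen the conclusion at no extra cost. The stability bound is
    uniform in time, $\|\nabla\omega(t)\|_\infty$ is $O(e^{-t})$, and the flow
    map converges to a $C^1$ diffeomorphism that carries $q_0$ to the target.
\end{itemize}

Section~\ref{sec:formulation} recalls the model. Section~\ref{sec:well-posedness}
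states the theorem, and Section~\ref{sec:convergence} deduces the convergence
results from it. The theorem is proved in Section~\ref{sec:proof}, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix}, which the
proof does not use, concerns the meaning of the Lipschitz estimate on nonconvex
domains.

\section{Formulation of Weighted Laplacian Flow}
\label{sec:formulation}

Fix a bounded connected open set $\Omega\subset\mathbb R^d$ with smooth boundary
and a positive weight $\rho\in C^\infty(\bar\Omega)$. Multiplying $\rho$ by a
constant changes neither $\Lr$ nor weighted means, so we assume
$\int_\Omega\rho\,dx=1$. For $0<\alpha\le1$ we write
\[
    \bar h:=\int_\Omega\rho h\,dx,
    \qquad
    \|h\|_2^2:=\int_\Omega\rho|h|^2dx,
    \qquad
    [h]_\alpha:=\sup_{x\ne y}\frac{|h(x)-h(y)|}{|x-y|^\alpha}.
\]
Matrices carry the operator norm. The constants $C,C_0,C_1,C_2$ depend only on
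$\Omega$ and $\rho$; other subscripts indicate further dependence. Since
$\Omega$ is smooth and connected,
\begin{equation}
\label{eq:lip-equivalence}
    \|\nabla h\|_\infty\le[h]_1\le C\|\nabla h\|_\infty ,
\end{equation}
and the two seminorms are equal if $\Omega$ is convex.

The WLF system of \cite{GWS} is
\begin{equation}
\label{eq:system}
\left\{
\begin{aligned}
    &\Lr\phi=-(\omega-\bar\omega),
    &&\partial_n\phi|_{\partial\Omega}=0,\quad\int_\Omega\phi\,dx=0,\\
    &\frac{d}{dt}X_t(x)=\nabla\phi(t,X_t(x)),
    &&X_0(x)=x,\\
    &\frac{d}{dt}\omega(t,X_t(x))=-\bigl(\omega(t,X_t(x))-\bar\omega(t)\bigr),
    \quad&&\omega(0,\cdot)=\omega_0 .
\end{aligned}
\right.
\end{equation}
A \emph{solution on $[0,T]$} is a pair $\omega\in C([0,T]\times\bar\Omega)$,
$\phi\in C([0,T];C^2(\bar\Omega))$ that satisfies \eqref{eq:system} pointwise.
This class contains the one in which \cite{GWS} asserts uniqueness. Integrating
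the last equation gives
\begin{equation}
\label{eq:characteristic}
    \omega(t,X_t(x))=e^{-t}\omega_0(x)+c(t),
    \qquad\text{where } c'=\bar\omega-c,\quad c(0)=0 .
\end{equation}

\begin{remark}[Flows of tangent fields]
\label{rem:flow}
Let $v\in C([0,T];C^1(\bar\Omega;\mathbb R^d))$ be tangent to $\partial\Omega$.
Its trajectories cannot cross the boundary, so its flow maps $Y_t$ are
bijections of $\bar\Omega$. Both $Y_t(x)$ and $Y_t^{-1}(x)$ are $C^1$ in $(t,x)$,
by differentiable dependence on initial conditions \cite[Chapter~V]{Hartman}.
Hence, for Lipschitz $h$, the function $h(Y_t^{-1}(x))$ is Lipschitz in $(t,x)$.
Gronwall's inequality for the linearized flow gives
\begin{equation}
\label{eq:flow}
    \|\nabla(h\circ Y_t^{-1})\|_\infty
    \le
    \exp\left(\int_0^t\|Dv(r)\|_\infty\,dr\right)\|\nabla h\|_\infty .
\end{equation}
Applied to the distance between two trajectories, it gives
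\begin{equation}
\label{eq:flow-euclidean}
    [h\circ Y_t^{-1}]_1\le\exp\left(\int_0^t[v(r)]_1\,dr\right)[h]_1 .
\end{equation}
\end{remark}

\section{Global Well-Posedness}
\label{sec:well-posedness}

\begin{theorem}[Global well-posedness with uniform bounds]
\label{thm:main}
Let $\omega_0\in C^{0,1}(\bar\Omega)$, and let $\kappa\ge1$ be an upper bound for
$\|\omega_0\|_\infty$ and $\|\nabla\omega_0\|_\infty$.
\begin{enumerate}
\item[\textup{(i)}] The system \eqref{eq:system} has a global solution, which is
the only solution on each interval $[0,T]$. For all $T<\infty$ and
$\alpha\in(0,1)$,
\[
    \omega\in L^\infty([0,T];C^{0,1}(\bar\Omega))
        \cap C([0,T];C^{0,\alpha}(\bar\Omega)),
    \qquad
    \phi\in C([0,T];C^{2,\alpha}(\bar\Omega)),
\]
and $t\mapsto\omega(t,X_t(x))$ is $C^1$ for every $x\in\bar\Omega$.

\item[\textup{(ii)}] For all $t\ge0$,
\begin{align}
    \|\nabla\omega(t)\|_\infty
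    &\le e^{-t}\exp\left(\int_0^t\|D^2\phi(r)\|_\infty\,dr\right)
        \|\nabla\omega_0\|_\infty,
\label{eq:lip}\\
    [\omega(t)]_1
    &\le e^{-t}\exp\left(\int_0^t[\nabla\phi(r)]_1\,dr\right)[\omega_0]_1 .
\label{eq:lip-euclidean}
\end{align}

\item[\textup{(iii)}] Any two solutions whose initial values obey the bound
$\kappa$ satisfy
\begin{equation}
\label{eq:stability}
    \|\omega_1(t)-\omega_2(t)\|_2^2
    \le e^{C_\kappa(1-e^{-t})}\|\omega_1(0)-\omega_2(0)\|_2^2,
    \qquad t\ge0 .
\end{equation}

\item[\textup{(iv)}] For all $t\ge0$ and $\alpha\in(0,1)$,
\[
    \|\nabla\omega(t)\|_\infty+\|\phi(t)\|_{C^{2,\alpha}}
    \le C_{\kappa,\alpha}\,e^{-t}.
\]
As $t\to\infty$, the maps $X_t$ converge in $C^1$ to a $C^1$ diffeomorphism
$X_\infty$ of $\bar\Omega$.
\end{enumerate}
\end{theorem}

Since $1-e^{-t}\le t$, parts (i)--(iii) give \cite[Theorem~3.1]{GWS}, with the
Lipschitz estimate understood as in the following remark. Part (iv) and the
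uniformity in time in (iii) are additions.

\begin{remark}[The Lipschitz seminorm]
\label{rem:lip}
In \cite{GWS}, estimate \eqref{eq:lip} is written with a seminorm
$[\,\cdot\,]_{\mathrm{Lip}}$ in place of $\|\nabla\cdot\|_\infty$. The two
statements are identical if $\Omega$ is convex, and on any $\Omega$ if distances
are measured along paths in $\bar\Omega$. The proof in \cite{GWS} works with
Euclidean distances. With that reading, on a nonconvex domain, one must either
use \eqref{eq:lip-euclidean} or insert the constant from
\eqref{eq:lip-equivalence}. Appendix~\ref{sec:appendix} shows that the
inequality can otherwise fail.
\end{remark}

To prove the theorem, we freeze the source of the Poisson equation in
\eqref{eq:active-scalar} and transport $\omega_0$ by the resulting velocity. The
logarithmic bound shows that this operation preserves an explicit set of
functions on $[0,1]\times\bar\Omega$, and an energy inequality shows that it is
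a contraction there. Section~\ref{sec:proof} contains the details.

\section{Convergence}
\label{sec:convergence}

For completeness we recall how convergence follows. Apart from the assertion
about $X_\infty$, the statements and the ideas in this section are those of
\cite[Section~4]{GWS}.

\begin{theorem}[Exponential convergence]
\label{thm:convergence}
The solution in Theorem~\ref{thm:main} satisfies
$\osc\omega(t)=e^{-t}\osc\omega_0$, where $\osc=\max-\min$. If
$q_0=\rho e^{-\omega_0}$ is a probability density and $q_t=(X_t)_\#q_0$, then
\[
    \left\|\log\frac{\rho}{q_t}\right\|_\infty\le e^{-t}\osc\omega_0,
    \qquad
    \frac{d}{dt}\KL(q_t\,\|\,\rho)=-\KL(q_t\,\|\,\rho)-\KL(\rho\,\|\,q_t).
\]
In particular, $q_t\to\rho$ uniformly,
$\KL(q_t\,\|\,\rho)\le e^{-t}\KL(q_0\,\|\,\rho)$, and $(X_\infty)_\#q_0=\rho$.
\end{theorem}

\begin{proof}
The first identity follows from \eqref{eq:characteristic}, since $X_t$ is onto.
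Liouville's formula gives
\[
    \frac{d}{dt}\log\bigl(\rho(X_t)\det DX_t\bigr)
    =(\Lr\phi)(t,X_t)=\frac{d}{dt}\omega(t,X_t),
\]
and therefore $q_t=\rho e^{-\omega(t)}$. As $q_t$ and $\rho$ have equal mass,
$\omega(t)$ vanishes somewhere, so $\|\omega(t)\|_\infty\le\osc\omega(t)$. For the
entropy identity, differentiate
$\KL(q_t\,\|\,\rho)=-\int_\Omega q_0\,\omega(t,X_t)\,dx$ and note that
$\bar\omega(t)=\KL(\rho\,\|\,q_t)$. The last assertions follow by Gronwall's
inequality and by letting $t\to\infty$.
\end{proof}

\section{Proof of Global Well-Posedness}
\label{sec:proof}

The only elliptic regularity that we use is the classical Schauder theory of
the Neumann problem.

\begin{proposition}[Schauder theory]
\label{prop:schauder}
Let $\alpha\in(0,1)$ and $f\in C^{0,\alpha}(\bar\Omega)$.
\begin{enumerate}
\item[\textup{(a)}] The problem $-\Lr u=f-\bar f$, $\partial_nu=0$,
$\int_\Omega u\,dx=0$ has a unique solution $u=:Nf$ in $C^2(\bar\Omega)$, and
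\begin{equation}
\label{eq:schauder}
    \|Nf\|_{C^{2,\alpha}}\le C_\alpha[f]_\alpha .
\end{equation}
\item[\textup{(b)}] For each $\tau>0$, the problem $g-\tau\Lr g=f$,
$\partial_ng=0$ has a unique solution $g\in C^{2,\alpha}(\bar\Omega)$, and
$\|g\|_\infty\le\|f\|_\infty$.
\end{enumerate}
\end{proposition}

See \cite[Section~6.7]{GT}. Nardi~\cite{Nardi} writes out the Neumann case for
constant $\rho$, and the weight changes nothing.\footnote{Testing with
$\rho\,(\pm g-\|f\|_\infty)^+$ gives the bound in (b), hence uniqueness.
Existence follows from the Fredholm alternative for the oblique derivative
problem \cite[p.~130]{GT}. Thus $\Lr$, acting on
$\{u\in C^{2,\alpha}:\partial_nu=0\}$, is a compact perturbation of an
isomorphism onto $C^{0,\alpha}$. Integration by parts shows that its kernel,
even in $C^2$, consists of the constants, and that its range lies in
$\{\bar f=0\}$. As the index is zero, the range is this whole hyperplane, and
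the bounded inverse theorem gives (a).} Testing the equation in (a) with
$\rho\,Nf$ and applying Poincar\'e's inequality gives
\begin{equation}
\label{eq:poincare}
    \|\nabla Nf\|_2\le C\|f\|_2 .
\end{equation}
We also use the interpolation inequality
$\|w\|_{C^a}\le C_{a,b}\|w\|_\infty^{1-a/b}\|w\|_{C^b}^{a/b}$ for H\"older norms
of orders $0<a<b$ on $\bar\Omega$ \cite[Section~1.1]{Lunardi}. With $b=5/2$ and
$a=1/2$ or $a=2$, it gives
\begin{equation}
\label{eq:interpolation}
    [w]_{1/2}^5\le C\|w\|_\infty^4\|w\|_{C^{2,1/2}},
    \qquad
    \|D^2w\|_\infty^5\le C\|w\|_\infty\|w\|_{C^{2,1/2}}^4 .
\end{equation}

\subsection{Reduction to a transport equation}

For $0<S\le1$, set
\[
    \mathcal A_S
    :=\Bigl\{f\in C([0,S]\times\bar\Omega):\ \sup_s[f(s)]_1<\infty\Bigr\}.
\]
The elementary bound $[h]_\alpha\le(2\|h\|_\infty)^{1-\alpha}[h]_1^\alpha$ and
\eqref{eq:schauder} show that every $f\in\mathcal A_S$ satisfies
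\begin{equation}
\label{eq:time-continuity}
    f\in C([0,S];C^{0,\alpha}(\bar\Omega)),
    \qquad
    Nf\in C([0,S];C^{2,\alpha}(\bar\Omega)),
    \qquad 0<\alpha<1 .
\end{equation}
By Remark~\ref{rem:flow}, the field $\nabla Nf$ has a flow $Y^f_s$, and
\[
    (\Gamma f)(s):=\omega_0\circ(Y^f_s)^{-1}
\]
defines a map $\Gamma:\mathcal A_S\to\mathcal A_S$.

\begin{lemma}[Change of time]
\label{lem:reduction}
Write $s=1-e^{-t}$ and $S=1-e^{-T}$. The solutions of \eqref{eq:system} on
$[0,T]$ are exactly the pairs
\begin{equation}
\label{eq:representation}
    \omega(t)=(1-s)\,\theta(s)+\int_0^s\bar\theta(r)\,dr,
    \qquad
    \phi(t)=(1-s)\,N\theta(s),
\end{equation}
where $\theta\in\mathcal A_S$ is a fixed point of $\Gamma$. Their
characteristics are $X_t=Y^\theta_s$.
\end{lemma}

\begin{proof}
Note that $\frac{d}{dt}=(1-s)\frac{d}{ds}$. Let $\theta=\Gamma\theta$ and define
$(\omega,\phi)$ by \eqref{eq:representation}. Then
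$\omega-\bar\omega=(1-s)(\theta-\bar\theta)$, so $\phi=N\omega$, and
$X_t=Y_s^\theta$ is the flow of $\nabla\phi$. Since
$\theta(s,Y^\theta_s)=\omega_0$,
\[
    \frac{d}{dt}\omega(t,X_t)
    =-(1-s)\bigl(\omega_0-\bar\theta(s)\bigr)
    =-\bigl(\omega(t,X_t)-\bar\omega(t)\bigr).
\]
Conversely, given a solution, put $\theta(s):=\omega_0\circ X_t^{-1}$, so that
$\theta\in\mathcal A_S$. By \eqref{eq:characteristic},
$\omega(t)=(1-s)\theta(s)+c(t)$ and $c'=\bar\omega-c=(1-s)\bar\theta$. Together
with $\phi=N\omega$, this gives \eqref{eq:representation}. Hence
$X_t=Y^\theta_s$ and $\theta=\Gamma\theta$.
\end{proof}

\subsection{The logarithmic estimate by halving}

\begin{lemma}[Logarithmic Hessian bound]
\label{lem:log}
Let $\kappa,\lambda\ge1$. If $\|f\|_\infty\le\kappa$ and
$\|\nabla f\|_\infty\le e^\lambda$, then
\[
    \|D^2Nf\|_\infty\le C_0\,\kappa\lambda .
\]
\end{lemma}

\begin{proof}
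Write $[\,\cdot\,]=[\,\cdot\,]_{1/2}$. We claim that, whenever
$\|f\|_\infty\le1$ and $[f]\le H$ with $H>0$, there is a function $g$ with
\begin{equation}
\label{eq:halving}
    \|g\|_\infty\le1,
    \qquad
    [g]\le H/2,
    \qquad
    \|D^2N(f-g)\|_\infty\le C .
\end{equation}
Let $g$ solve $g-\tau\Lr g=f$, $\partial_ng=0$, where $\tau>0$ is chosen below.
Then $\|g\|_\infty\le1$. Since $-\Lr(\tau g)=f-g$, the function $w:=N(f-g)$ is
$\tau g$ minus its Lebesgue average. This and \eqref{eq:schauder} give
\[
    \|w\|_\infty\le2\tau,
    \qquad
    [w]=\tau[g],
    \qquad
    \|w\|_{C^{2,1/2}}\le C(H+[g]).
\]
Inserting these into \eqref{eq:interpolation}, we find
\begin{equation}
\label{eq:two-bounds}
    \tau[g]^5\le C_1(H+[g]),
    \qquad
    \|D^2w\|_\infty^5\le C_1\tau(H+[g])^4,
\end{equation}
with $C_1$ independent of $\tau$. Choose $\tau=48C_1H^{-4}$. If $[g]>H/2$, the
first inequality gives $\tau[g]^4<3C_1$, that is, $[g]<H/2$, a contradiction.
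So $[g]\le H/2$, and the second inequality gives
$\|D^2w\|_\infty^5\le48C_1^2(3/2)^4$. This proves \eqref{eq:halving}.

Now let $f$ be as in the lemma. After dividing by $\kappa$, we may assume
$\kappa=1$. Then $[f]\le Ce^\lambda\le2^n$ for some integer
$1\le n\le C\lambda$. Applying \eqref{eq:halving} $n$ times produces
$f=f_0,f_1,\dots,f_n$ with $[f_n]\le1$. Using \eqref{eq:schauder} for $f_n$, we
conclude that
\[
    \|D^2Nf\|_\infty
    \le\sum_{k=1}^n\|D^2N(f_{k-1}-f_k)\|_\infty+\|D^2Nf_n\|_\infty
    \le C(n+1)\le C_0\lambda .
    \qedhere
\]
\end{proof}

\subsection{Existence, uniqueness and stability}

\begin{lemma}[Energy inequality]
\label{lem:energy}
For $i=1,2$, let $f_i\in\mathcal A_S$, let $h_i\in C^{0,1}(\bar\Omega)$, and put
$\theta_i(s)=h_i\circ(Y^{f_i}_s)^{-1}$. Suppose that $|f_1|\le\Lambda$ and
$|\nabla\theta_2|\le\Lambda$. Then $s\mapsto\|\theta_1(s)-\theta_2(s)\|_2^2$ is
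Lipschitz and, for almost every $s$,
\[
    \frac{d}{ds}\|\theta_1-\theta_2\|_2^2
    \le C_2\Lambda\left(\|\theta_1-\theta_2\|_2^2+\|f_1-f_2\|_2^2\right).
\]
\end{lemma}

\begin{proof}
The function $\theta_i$ is Lipschitz in $(s,x)$ and constant along the
trajectories of $v_i=\nabla Nf_i$. Hence
$\partial_s\theta_i+v_i\cdot\nabla\theta_i=0$ wherever $\theta_i$ is
differentiable, which is almost everywhere. The difference
$\delta=\theta_1-\theta_2$ therefore satisfies
\[
    \partial_s\delta+v_1\cdot\nabla\delta=-\nabla N(f_1-f_2)\cdot\nabla\theta_2 .
\]
Multiply by $2\rho\delta$ and integrate by parts, using $v_1\cdot n=0$ and
$\nabla\cdot(\rho v_1)=-\rho(f_1-\bar f_1)$. With \eqref{eq:poincare}, this gives
\begin{align*}
    \frac{d}{ds}\|\delta\|_2^2
    &=-\int_\Omega\rho\,(f_1-\bar f_1)\,\delta^2\,dx
      -2\int_\Omega\rho\,\delta\,\nabla N(f_1-f_2)\cdot\nabla\theta_2\,dx\\
    &\le2\Lambda\|\delta\|_2^2+C\Lambda\|\delta\|_2\|f_1-f_2\|_2 .
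\end{align*}
Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
    \lambda(s):=\kappa e^{C_0\kappa s},
    \qquad
    \Lambda:=e^{\lambda(1)}\ge\kappa,
    \qquad
    B:=C_2\Lambda,
\]
and consider the nonempty set
\[
    \mathcal K:=\bigl\{f\in\mathcal A_1:\
        \|f(s)\|_\infty\le\kappa,\ \ \|\nabla f(s)\|_\infty\le e^{\lambda(s)}
        \ \text{ for } 0\le s\le1\bigr\}
\]
with the metric given by
\[
    \dist(f_1,f_2)^2:=\sup_{0\le s\le1}e^{-3Bs}\|f_1(s)-f_2(s)\|_2^2 .
\]
This space is complete. Indeed, if $h=f_1(s)-f_2(s)$, the Lipschitz bound forces
$|h|\ge\frac12\|h\|_\infty$ within distance $\|h\|_\infty/(C\Lambda)$ of a
maximum point of $|h|$. Thus $\|h\|_\infty^{d+2}\le C_\kappa\|h\|_2^2$. Cauchy
sequences therefore converge uniformly, and uniform limits preserve the bounds
that define $\mathcal K$.

\smallskip
\noindent\emph{Invariance.}
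Let $f\in\mathcal K$. Clearly $|\Gamma f|\le\kappa$. By \eqref{eq:flow},
Lemma~\ref{lem:log} and $\|\nabla\omega_0\|_\infty\le e^\kappa$,
\[
    \|\nabla(\Gamma f)(s)\|_\infty
    \le\exp\left(\kappa+\int_0^sC_0\kappa\lambda(r)\,dr\right)=e^{\lambda(s)} .
\]
So $\Gamma$ maps $\mathcal K$ into itself.

\smallskip
\noindent\emph{Contraction.}
For $f_1,f_2\in\mathcal K$, Lemma~\ref{lem:energy} with $h_1=h_2=\omega_0$ and
Gronwall's inequality give
\[
    \|(\Gamma f_1-\Gamma f_2)(s)\|_2^2
    \le B\int_0^se^{B(s-r)}\|f_1(r)-f_2(r)\|_2^2\,dr
    \le\tfrac12e^{3Bs}\dist(f_1,f_2)^2 .
\]
Hence $\Gamma$ has a fixed point $\theta\in\mathcal K$. By
Lemma~\ref{lem:reduction}, formula \eqref{eq:representation} defines a solution
for all $t\ge0$.

\smallskip
\noindent\emph{Regularity.}
The regularity in (i) follows from \eqref{eq:representation},
\eqref{eq:time-continuity} and \eqref{eq:characteristic}. Since
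$\omega(t)=e^{-t}\omega_0\circ X_t^{-1}+c(t)$, estimates \eqref{eq:flow} and
\eqref{eq:flow-euclidean} give (ii). The bound in (iv) follows from
\eqref{eq:representation} and \eqref{eq:schauder}, because $1-s=e^{-t}$ and
$|\nabla\theta|\le\Lambda$. The flow $Y^\theta$ is $C^1$ on all of
$[0,1]\times\bar\Omega$, so $X_t=Y^\theta_s$ converges in $C^1$ to the
diffeomorphism $X_\infty:=Y^\theta_1$.

\smallskip
\noindent\emph{Uniqueness and stability.}
Let $\omega_2$ be the solution just constructed, and let $\omega_1$ be any
solution on $[0,T]$ whose initial value obeys the bound $\kappa$. Let
$\theta_1,\theta_2$ correspond to them by Lemma~\ref{lem:reduction}, and put
$\delta=\theta_1-\theta_2$. We have $|\theta_1|\le\kappa\le\Lambda$ and
$|\nabla\theta_2|\le\Lambda$, so Lemma~\ref{lem:energy} with $f_i=\theta_i$
gives $\|\delta(s)\|_2\le e^{Bs}\|\delta(0)\|_2$. Since
$|\bar\delta|\le\|\delta\|_2$, formula \eqref{eq:representation} yields
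\[
    \|\omega_1(t)-\omega_2(t)\|_2
    \le(1-s)\|\delta(s)\|_2+\int_0^s\|\delta(r)\|_2\,dr
    \le e^{Bs}\|\omega_1(0)-\omega_2(0)\|_2 .
\]
For equal initial values this proves uniqueness, as $\phi_i=N\omega_i$. Every
solution is therefore one of those constructed above, and (iii) follows with
$C_\kappa=2B$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the time $s=1-e^{-t}$, the entire evolution of WLF is a transport problem on
the unit interval. The logarithmic Hessian bound supplies an invariant set on
that interval, and one energy inequality gives both the contraction and the
stability estimate. The transport problem remains regular at $s=1$, which
explains the uniform bounds and the existence of the limiting map $X_\infty$.

The rate $e^{-t}$ does not depend on the target, but the constants in
Theorem~\ref{thm:main}(iii)--(iv) do, through the Schauder and Poincar\'e
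constants. Our gradient bound $\Lambda$ is also doubly exponential in $\kappa$.
We do not know whether growth of this order actually occurs.

\appendix

\section{The Lipschitz Estimate on Nonconvex Domains}
\label{sec:appendix}

We show that $[\nabla\phi]_1$ cannot in general be replaced by
$\|D^2\phi\|_\infty$ in \eqref{eq:lip-euclidean}. In the example, the two sides
of a narrow gap slide past each other.

For small $\varepsilon>0$, let $\Omega\subset\mathbb R^2$ be a smooth bounded
domain that coincides with $\{|x_2|>\varepsilon\}$ inside the square $(-4,4)^2$.
Fix an even $\chi\in C_c^\infty((-4,4))$ with $\chi=1$ on $[-3,3]$, and set
\[
    \phi_0(x):=-\sgn(x_2)\,x_1\chi(x_1)\chi(x_2).
\]
This function is smooth on $\bar\Omega$, has integral zero, and satisfies
$\partial_n\phi_0=0$. Also $\|D^2\phi_0\|_\infty\le A$ with $A$ independent of
$\varepsilon$.

Fix $u\in C_c^\infty(B_{1/2}(0))$ with $|\nabla u|\le\sqrt2$ and $u=x_1+x_2$ near
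the origin. Put $W(x)=\int_{x_1-1}^{x_1}u(r,x_2)\,dr$ and
$h(x)=\partial_1W(x)=u(x)-u(x-e_1)$. For $m>0$, take
\[
    \rho\propto e^{m\sgn(x_2)W},
    \qquad
    \omega_0:=-\Lr\phi_0=mh-\Delta\phi_0 .
\]
The corresponding solution has $\phi(0)=\phi_0$. We have $[h]_1\le\sqrt2$ and
$|h|\le\sqrt2/2$, and the supports of $h$ and $\Delta\phi_0$ are at distance at
least one. Hence, for small $\varepsilon$ and then large $m$, the seminorm
$[\omega_0]_1$ equals $\sqrt2\,m$ and is attained at the pair
$\pm(\varepsilon,\varepsilon)$.

These two points start with velocities $\mp e_1$, so the logarithm of their
distance has derivative $-1/(2\varepsilon)$ at $t=0$. By
\eqref{eq:characteristic}, as $t\downarrow0$,
\[
    \frac{e^t[\omega(t)]_1}{[\omega_0]_1}\ge1+\frac{t}{2\varepsilon}+o(t),
    \qquad\text{whereas}\qquad
    \exp\left(\int_0^t\|D^2\phi(r)\|_\infty\,dr\right)\le1+At+o(t).
\]
The modified inequality therefore fails for small $t>0$ once
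$\varepsilon<1/(2A)$.

\end{document}
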